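\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\gk}{\mathbf{g_k}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{How many nearest neighbor rules can be aggregated by consensus?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonlinear aggregation classifier of Cholaquidis, Fraiman, Kalemkerian and Llop when its $M$ experts are the rules with $1,3,\dots,2M-1$ nearest neighbors. The experts are trained on $k$ observations and combined using $l=n-k$ further ones. Suppose that $M=o(k)$ and that $l$ is at least a power of $n$. Then the aggregate is asymptotically as good as the best combination of the experts, uniformly over metric spaces and distributions, if and only if $M=o((\log n/\log\log n)^2)$. Otherwise no classifier has this property. We also identify the quantity that governs arbitrary odd numbers of neighbors. Next we fix a distribution with an Ahlfors regular marginal, a H\"older regression function and a two-sided margin exponent $\beta$, and we tolerate a fraction $\alpha<1/2$ of disagreements. For $l\le k$ and $M$ at most a small power of $l$, the excess risk has the exact order $\min\{M,\log^2l+\alpha M\log l\}^{-(1+\beta)/2}$. For $\alpha=0$ it is at least of order $(\log l)^{-(1+\beta)}$, whatever the value of $M$.
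\end{abstract}

\noindent{\it Key words}: Functional data; supervised classification; non-linear aggregation; nearest neighbors.

\section{Introduction}

Aggregation by consensus classifies a point by a vote among the observations on which $M$ given classifiers, the experts, make the same predictions as at that point. The idea is due to Mojirsheibani \cite{M}. Biau et al.\ \cite{BFGM} developed it for regression. Cholaquidis et al.\ \cite{CFKL} extended it to functional data, together with a flexible version in which a fraction $\alpha$ of the experts may disagree. When $\alpha=0$, the experts are fixed and the number $l$ of potential voters tends to infinity, the risk tends to that of the best Boolean combination of the experts. It is therefore asymptotically no larger than that of the best expert (\cite{CFKL}, \cite{CFKL2}).

These results leave open how many experts can be used and how $\alpha$ should be chosen. For arbitrary experts, the usual bound for partitioning rules gives the remainder $\sqrt{2^M/l}$, and the remainder in \cite{BFGM} is $l^{-2/(M+2)}$. Neither tends to zero beyond $M\asymp\log l$. Selecting one expert is much cheaper (see, for instance, \cite{L}), but it gives up the gain over all the experts that is reported in \cite{CFKL}. The experts in those simulations are far from arbitrary, however. They are nearest neighbor rules built from one sample, and in most cases their numbers of neighbors are consecutive odd integers. The risk of a single nearest neighbor rule, weighted or not, is well understood (\cite{DGL}, \cite{S}, \cite{CD}). We know of no corresponding theory for the consensus of a growing number of them.

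We provide such a theory in two settings. The first is distribution-free and covers every separable and complete metric space. There the number of experts has to be replaced by an explicit quantity $\Gamma$, which depends on the spacings between the square roots of the numbers of neighbors. The remainder is at most $12\Gamma/\log l$. If $\Gamma$ is a large multiple of $\log n$, and the numbers of neighbors are small compared with the size of the training sample, then every classifier has a worst-case remainder close to $1/2$. For consecutive rules this leads to a necessary and sufficient condition, which allows almost the square of the number of experts covered by the general bounds.

The second setting is that of a fixed distribution satisfying regularity and margin conditions, with consecutive rules as experts and no more voters than training points. For $M$ up to a small power of $l$, the aggregate has, up to constants, the excess risk of one nearest neighbor rule with
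\[
\min\{M,\ \log^2 l+\alpha M\log l\}
\]
neighbors. Exact matching thus makes use of only about $\log^2l$ neighbors. Once $M$ is much larger than $\log^2l$, a tolerance $\alpha$ of order at least $1/\log l$ is necessary and sufficient to keep the rate of the best expert.

Section \ref{setup} recalls the classifier. The three theorems are stated in Section \ref{results} and illustrated in Section \ref{examples}. The Appendix contains the proofs, which treat the predictions of the experts as the successive signs of a random walk.

\section{The setup}\label{setup}

Let $(\mathcal F,\dist)$ be a separable and complete metric space, and let $(X,Y)$ take values in $\mathcal F\times\{0,1\}$. We write $\mu$ for the law of $X$, $\eta(x)=\PP(Y=1|X=x)$ and $\Delta=2\eta-1$. The Bayes rule is $g^*=\II_{\{\Delta>0\}}$ and its risk is $L^*$. The sample $\mathcal D_n$ consists of $n=k+l$ independent copies of $(X,Y)$, with $l\ge2$. The first $k$ of them form $\mathcal D_k$ and the others form $\mathcal E_l$. We put $\sigma_i=2Y_i-1$. For a classifier $g$ built from the sample, let $L(g)=\PP(g(X)\ne Y|\mathcal D_n)$, so that
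\[
\EE L(g)-L^*=\EE\big[|\Delta(X)|\,\II_{\{g(X)\ne g^*(X)\}}\big].
\]

Fix integers $0=r_0<r_1<\dots<r_M$ with $2r_M-1\le k$. The expert $g_{mk}(x)$ is the majority label among the $2r_m-1$ nearest neighbors of $x$ in $\mathcal D_k$. Ties in distance are broken by index. We call the experts \emph{consecutive} if $r_m=m$ for all $m$, and we call $\gk(x)=(g_{1k}(x),\dots,g_{Mk}(x))$ the \emph{pattern} of $x$. With $d_H$ the Hamming distance and $\rho=\lfloor\alpha M\rfloor$, the classifier of \cite{CFKL} can be written as
\begin{equation}\label{rule}
g_T(x,\alpha)=\II_{\{V(x)>0\}},\qquad
V(x)=\sum_{j=k+1}^n\sigma_j\,\II_{\{d_H(\gk(x),\gk(X_j))\le\rho\}}.
\end{equation}
We write $g_T$ for $g_T(\cdot,0)$. The risk of the best combination of the experts is
\[
L^\circ=\min_{\varphi:\{0,1\}^M\to\{0,1\}}L(\varphi\circ\gk)\ \le\ \min_{1\le m\le M}L(g_{mk}).
\]
Finally, we define
\begin{equation}\label{gamma}
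\Gamma=\sum_{m=1}^Mq_m\log\frac e{q_m},\qquad q_m=\min\big\{1,\sqrt{r_m}-\sqrt{r_{m-1}}\big\}.
\end{equation}

\begin{rmk}
\begin{itemize}
\item[a)] We always have $1\le\Gamma\le M$. For consecutive experts $q_m\asymp m^{-1/2}$, and so $\Gamma\asymp\sqrt M\log(eM)$.
\item[b)] Let $S_t(x)$ be the sum of the $\sigma_i$ over the $t$ nearest neighbors of $x$. Then $g_{mk}(x)=\II_{\{S_{2r_m-1}(x)>0\}}$. Two experts can therefore disagree only if this walk returns to zero between their numbers of neighbors.
\end{itemize}
\end{rmk}

\section{Asymptotic results}\label{results}

The first result shows that $\Gamma$ plays the role of the number of experts. Its lower bounds already hold in the Hilbert space $\ell^2$.

\begin{thm}\label{general}
\begin{itemize}
\item[a)] For every space $\mathcal F$ and every distribution of $(X,Y)$,
\[
\EE\big[L(g_T)-L^\circ\big]\le\frac{12\,\Gamma}{\log l}.
\]
\item[b)] For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds whenever $\Gamma\ge C_\varepsilon\log n$ and $k\ge C_\varepsilon r_M$. For every classifier $g$ on $\ell^2$ built from $\mathcal D_n$, there is a finitely supported distribution with
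\[
\EE\big[L(g)-L^\circ\big]\ge\tfrac12-\varepsilon.
\]
There is also a finitely supported distribution with
\[
\EE\big[L(g_T)-L(g_{Mk})\big]\ge\tfrac12-\varepsilon.
\]
\end{itemize}
\end{thm}

For consecutive experts we can also settle the intermediate case $\Gamma\asymp\log n$.

\begin{thm}\label{threshold}
Let the experts be consecutive. Let $n\to\infty$, with $M/k\to0$ and $l\ge n^{c}$ for some $c>0$. The following statements are equivalent.
\begin{itemize}
\item[a)] $M=o\big((\log n/\log\log n)^2\big)$.
\item[b)] $\sup\EE[L(g_T)-L^\circ]\to0$, the supremum being over all spaces and distributions.
\item[c)] $\limsup_n\sup\EE[L(g_T)-\min_mL(g_{mk})]\le0$, the supremum being over all distributions on $\ell^2\times\{0,1\}$.
\item[d)] Some sequence of classifiers $g_n$ on $\ell^2$ satisfies $\limsup_n\sup\EE[L(g_n)-L^\circ]\le0$, with the same supremum as in c).
\end{itemize}
\end{thm}

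We now turn to rates for a fixed distribution. We assume that $\mu$ has a bounded support of positive diameter, and that the following conditions hold for some $d,\beta,c_0>0$, $C_0\ge1$ and $0<a\le1$.
\begin{itemize}
\item[$(\mathcal H_1)$] For $x,z$ in the support and $t>0$ at most its diameter,
\[
c_0t^d\le\mu(B(x,t))\le C_0t^d,\qquad|\eta(x)-\eta(z)|\le C_0\dist(x,z)^a.
\]
\item[$(\mathcal H_2)$] For $0<t\le1$ and both choices of sign,
\[
\PP(|\Delta(X)|\le t)\le C_0t^\beta,\qquad\PP(0<\pm\Delta(X)\le t)\ge c_0t^\beta.
\]
\end{itemize}
Here $B(x,t)$ is the closed ball. Condition $(\mathcal H_1)$ is a metric form of the strong density and smoothness assumptions of \cite{AT}. Condition $(\mathcal H_2)$ is the margin assumption, with an exponent that is attained on both sides of the boundary.

\begin{thm}\label{rates}
Let the experts be consecutive and assume $(\mathcal H_1)$ and $(\mathcal H_2)$. Put
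\[
M_*=\min\{M,\ \log^2l+\alpha M\log l\},\qquad\mathcal R=\EE L\big(g_T(\cdot,\alpha)\big)-L^*.
\]
There are positive constants $c,C,\kappa,l_0$, depending only on the distribution, such that the following holds for $l_0\le l\le k$ and $0\le\alpha<1/2$.
\begin{itemize}
\item[a)] If $M\le l^\kappa$, then
\[
c\,M_*^{-(1+\beta)/2}\le\mathcal R\le C\,M_*^{-(1+\beta)/2}.
\]
\item[b)] The lower bound holds for every $M$ such that $M_*\le c\,k^{2a/(2a+d)}$. In particular, if $\alpha=0$, then $\mathcal R\ge c(\log l)^{-(1+\beta)}$ for every $M$.
\item[c)] If $\alpha>0$, then for every $M$,
\[
\mathcal R\le C\big\{(\alpha M)^{-(1+\beta)/2}+(M/k)^{a(1+\beta)/d}+e^{-cl}\big\}.
\]
\end{itemize}
\end{thm}

\begin{rmk}\label{experts}
\begin{itemize}
\item[a)] The proof also shows that, for $M\le l^\kappa$, the smallest expected excess risk of an expert has order $M^{-(1+\beta)/2}$. In this range the aggregate keeps the rate of the best expert if and only if $\alpha\log l+(\log^2l)/M$ stays bounded away from zero.
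\item[b)] There is no conflict with the exponential remainder in Theorem 1 of \cite{CFKL}. For $\alpha=0$ that result concerns a fixed number of experts, all converging to $g^*$. Part c) follows the idea of its proof and is included for comparison with part b).
\end{itemize}
\end{rmk}

\section{Some examples}\label{examples}

\subsection*{Functional data setting}
Take $\mathcal F=\ell^2$, $k=l$ and $M=\lfloor(\log n)^{3/2}\rfloor$, so that $2^M$ exceeds every power of $n$. For consecutive experts, Theorem \ref{threshold} shows that $g_T$ is nevertheless asymptotically as good as the best combination, uniformly over all distributions. For $r_m=m^2$ we have $\Gamma=M$. By Theorem \ref{general}, the worst-case loss of $g_T$ with respect to its last expert is then at least $1/2-o(1)$. The same number of experts can thus succeed or fail according to their spacing.

\subsection*{Finite dimensional setting}
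Let $X$ be uniform on $[0,1]^d$, $\eta(x)=x_1$ and $k=l$, so that $a=\beta=1$. With consecutive experts and $\alpha=0$, the smallest excess risk over all choices of $M$ has order $1/\log^2n$. With any fixed $\alpha\in(0,1/2)$ and $M\asymp n^{2/(2+d)}$, the excess risk is $O(n^{-2/(2+d)})$. This is the minimax rate found in \cite{AT} for these smoothness and margin exponents.

\section{Concluding remarks}
The dependence among nearest neighbor rules allows consensus to combine many more of them than the general bounds suggest. In regular models with consecutive experts, however, exact matching limits the rate to a power of $\log l$, and the tolerance $\alpha$ removes this limit. Our results have three restrictions. The unfavorable distributions in Theorems \ref{general} and \ref{threshold} depend on $n$. Condition $(\mathcal H_1)$ requires a finite intrinsic dimension. The matching upper bound in Theorem \ref{rates} is proved only for $M\le l^\kappa$, and we have not optimized $\kappa$.

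\section{Appendix: Proof of results}

We write $u_r=\binom{2r}r4^{-r}$. Recall that $u_r\le(r+1)^{-1/2}$ and $u_r\asymp(r+1)^{-1/2}$.

\begin{proof}[Proof of Theorem \ref{general} a)]
We first bound the probability of a tied vote, by the classical argument of \cite{DW}. Breaking ties by index is equivalent in law to breaking them by independent uniform marks. Fix $x$ and $2r<k$. Given the $(2r+1)$-th smallest pair (distance, mark), the $2r$ preceding observations, taken in random order, are iid. The number of ones among their labels is then binomial, so $\PP(S_{2r}(x)=0)\le u_r$. Hence, for $m\ge2$,
\[
\PP\big(g_{mk}(X)\ne g_{(m-1)k}(X)\big)\le\min\Big\{1,\sum_{r=r_{m-1}}^{r_m-1}\frac1{\sqrt{r+1}}\Big\}\le2q_m.
\]
For $\nu\in\{0,1\}^M$ put $\nu_0=0$ and $W(\nu)=\sum_m\II_{\{\nu_m\ne\nu_{m-1}\}}\log(e/q_m)$. Since $q_1=1$, we have $\EE W(\gk(X))\le2\Gamma$. Moreover,
\[
\sum_\nu e^{-W(\nu)}=\prod_m(1+q_m/e)\le e^\Gamma.
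\]
Let $t=\frac14\log l$. We may assume $\Gamma\le t$, since the claim is trivial otherwise. The set $\mathcal C=\{W\le t\}$ then has at most $e^{t+\Gamma}\le\sqrt l$ elements, and $\PP(\gk(X)\notin\mathcal C)\le8\Gamma/\log l$.

Now condition on $\mathcal D_k$. Let $p_\nu$ be the probability of the pattern $\nu$, let $s_\nu$ be the mean of $(2Y-1)\II_{\{\gk(X)=\nu\}}$, and let $\hat s_\nu$ be its empirical mean on $\mathcal E_l$. A wrong decision on $\nu$ costs $|s_\nu|\le p_\nu$ and requires $|\hat s_\nu-s_\nu|\ge|s_\nu|$. Its expected cost is thus at most $\min\{p_\nu,\sqrt{p_\nu/l}\}$. Summing over $\nu$ and using the Cauchy--Schwarz inequality on $\mathcal C$, we get
\[
\EE[L(g_T)-L^\circ]\le\sqrt{|\mathcal C|/l}+\PP(\gk(X)\notin\mathcal C)\le l^{-1/4}+\frac{8\Gamma}{\log l}\le\frac{12\Gamma}{\log l}.\qedhere
\]
\end{proof}

For the lower bounds we need some notation. Let $0=t_0<t_1<\dots<t_J\le k/4$. Throw $k$ points independently, each falling in the box $(j,y)$ with probability $(t_j-t_{j-1})/k$, for $1\le j\le J$ and $y\in\{0,1\}$, and outside the boxes otherwise. Let $N_j^y$ be the number of points in the boxes $(1,y),\dots,(j,y)$. It is binomial with mean $t_j$. We say that $m$ \emph{belongs to block $j$} if $N_{j-1}^0<r_m\le N_j^0$. Given the counts, let $U_j$ be uniform on $\{N_{j-1}^1,\dots,N_j^1\}$, and let $H_j$ be the Shannon entropy of
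\begin{equation}\label{block}
\big(\II_{\{r_m\le U_j\}}:\ m\text{ belongs to block }j\big).
\end{equation}
The sum $H=\sum_jH_j$ is a function of the counts.

\begin{lem}\label{construction}
Let $r_M\le k/8$ and $\theta\ge8$. Both conclusions of Theorem \ref{general} b) hold with $\frac12-\varepsilon$ replaced by
\[
\frac12\Big(1-\frac4\theta\Big)\PP(H\ge\theta\log n)-2\PP(N_J^0\ge r_M)-\frac{6t_J+21}k.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{construction}]
A set of small mass will supply the neighbors of all other points, as in the example of Preiss discussed in \cite{CKP}. The box $(j,0)$ is one atom with label $0$. The box $(j,1)$ consists of $n^3$ atoms of equal mass with label $1$. We call these atoms hubs. Their total mass is $w=2t_J/k\le1/2$. The remaining mass is shared equally by $2n^2$ atoms, called queries, each with a deterministic label to be chosen below.

We define a symmetric matrix $A$, indexed by the atoms, with zero diagonal. Between hubs, $A=0$. Between a query $x$ and a hub $z$ in a box $(j,y)$, we put $A(x,z)=j+\xi_{xz}$, where the $\xi_{xz}$ are independent and uniform on $(0,1)$. Between distinct queries, $A$ will be $J+1$ or $J+2$. For a small fixed $\epsilon>0$, the matrix $I-\epsilon A/2$ is positive definite. The columns of its square root place the atoms in $\ell^2$ with squared distances $2+\epsilon A$, a standard device (see \cite{BL}). It suffices to prove the bounds on average over the $\xi_{xz}$.

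Call a query \emph{isolated} if it does not occur in $\mathcal D_n$ and its pattern differs from those of all other queries and of all points of $\mathcal E_l$. We claim that each query $x$ is isolated with probability at least
\[
p=(1-4/\theta)\,\PP(H\ge\theta\log n)-5/n.
\]
Outside an event of probability $2/n$, the atom $x$ is not sampled and no hub with label $1$ occurs twice in $\mathcal D_k$. Condition on such a sequence of sampled atoms with $H\ge\theta\log n$, and on all $\xi_{x'z}$ with $x'\ne x$. This fixes the patterns that $x$ must avoid, and there are at most $3n^2$ of them.

Seen from $x$, the number of training points with label $1$ that precede the atom $(j,0)$ has the law of $U_j$, independently over $j$. The $(2r-1)$-nearest neighbor rule predicts $1$ exactly when the $r$-th one precedes the $r$-th zero. So the pattern of $x$ contains the vectors (\ref{block}). Let $Z$ be minus the logarithm of the probability of their observed values. It is a sum of independent variables in $[0,\log n]$ and has mean $H$. Its variance is thus at most $H\log n$, and $\PP(Z<4\log n)\le\PP(Z<H/2)\le4/\theta$. The probability that $Z\ge4\log n$ and that the pattern of $x$ is one of those to be avoided is at most $3n^2n^{-4}$. This proves the claim.

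For the first conclusion, put $A=J+1$ between queries and draw their labels as independent fair coins, as in \cite[Chapter 7]{DGL}. On average over the labels, any classifier has expected risk at least $\frac12(1-w)(1-1/n)$. Assigning to each pattern the majority label of its queries shows that $\EE L^\circ\le w+\frac12(1-w)(1-p)$. The difference is at least $p/2-2w-1/n$.

For the second conclusion, give the label $1$ to half of the queries. Put $A=J+1$ between queries with equal labels, and $A=J+2$ between the others. The rule $g_T$ predicts $0$ at isolated queries, so $\EE L(g_T)\ge(1-w)p/2$. The expert $g_{Mk}$ is right at an unsampled query if $N_J^0,N_J^1<r_M$ and at least $r_M$ training points are queries with the same label. The number of such points is binomial with mean at least $k/4$. By Chebyshev's inequality,
\[
\EE L(g_{Mk})\le w+1/n+2\PP(N_J^0\ge r_M)+16/k.
\]
In both cases the stated bound follows.
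\end{proof}

\begin{proof}[Proof of Theorem \ref{general} b)]
Fix $A\ge20$. The constant $C_\varepsilon$ will be large in terms of $A$. Give the index $m$ the weight $q_m\log(e/q_m)$. Since $q_m\ge1/(2\sqrt n)$, we have $\log(e/q_m)\le3\log n$. The sum of the $q_m$ with $\sqrt{r_m}$ in an interval of length $3A$ is at most $3A+1$. So the indices with $3A\le\sqrt{r_m}\le\sqrt{r_M}-3A$ have weight at least $\Gamma-6(3A+1)\log n\ge\Gamma/2$. For some $\tau\in\{0,1/2\}$, those among them for which $\sqrt{r_m}/A-\tau$ has fractional part in $[1/4,3/4]$ have weight at least $\Gamma/4$. We call these indices central.

Let $t_j=A^2(j+\tau)^2$ for $1\le j\le J$, where $J$ is the largest integer with $\sqrt{t_J}\le\sqrt{r_M}-A$. For central $m$ we have $t_{j-1}<r_m<t_j$ for some $3\le j\le J$. The length $w_j=t_j-t_{j-1}=A(2\sqrt{t_{j-1}}+A)$ satisfies
\[
A\sqrt{t_j}\le w_j\le3A\sqrt{r_m},\qquad\min\{r_m-t_{j-1},\,t_j-r_m\}\ge w_j/5.
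\]
Call $m$ good if the four counts $N_{j-1}^y,N_j^y$ are within $w_j/20$ of their means. By Chebyshev's inequality this fails with probability at most $1600/A^2$. So, with probability at least $1-3200/A^2$, the good central indices have weight at least $\Gamma/8$.

A good central index $m$ belongs to block $j$, and $r_m$ is at distance at least $0.15w_j$ from the four counts. The variable $U_j$ takes between $0.9w_j$ and $1.2w_j$ values. The vector (\ref{block}) partitions these values into intervals. Let $p_m$ be the probability of the interval that ends at $r_m-1$. Its length is at least $\min\{r_m-r_{m-1},0.15w_j\}\ge q_m\sqrt{r_m}$. Therefore
\[
q_m/(4A)\le p_m\le7/8.
\]
If $q_m<1$, then $r_m-r_{m-1}\le2q_m\sqrt{r_m}<0.15w_j$. In that case $m-1$ also belongs to block $j$, and $p_m\le2q_m/(0.9A)\le q_m/e$. In all cases $\log(1/p_m)\ge\frac18\log(e/q_m)$. Different indices give different intervals, so with probability at least $1-3200/A^2$,
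\[
H\ge\sum_{m\text{ good and central}}p_m\log\frac1{p_m}\ge\frac{\Gamma}{256A}.
\]
Finally, $r_M-t_J\ge2A\sqrt{t_J}$ gives $\PP(N_J^0\ge r_M)\le1/(4A^2)$, and $(6t_J+21)/k\le27/C_\varepsilon$. We apply Lemma \ref{construction} with $\theta=C_\varepsilon/(256A)$, choosing first $A$ and then $C_\varepsilon$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
Statement a) is equivalent to $\sqrt M\log(eM)=o(\log n)$. It implies b) by Theorem \ref{general}, and b) implies c) and d).

If a) fails, then $\sqrt M\log M\ge\varepsilon\log n$ along a subsequence, for some $\varepsilon>0$. Along it, put $b=\varepsilon/80$, $J=\lceil\sqrt M/b\rceil$, $s=M/(2J)\sim b\sqrt M/2$ and $t_j=js$. Consider the event that all the $N_j^y$ are within $s/8$ of their means. Its probability stays bounded away from zero, for the following reason. The pair $(N_J^0,N_J^1)$, centered and divided by $\sqrt M$, has a nondegenerate Gaussian limit. Given this pair, the sequences $N_j^y-(j/J)N_J^y$, $y=0,1$, are two independent unnormalized uniform empirical processes evaluated at $j/J$. Donsker's theorem applies to them, and a Brownian bridge stays in any strip around zero with positive probability.

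On this event, for large $n$, each $U_j$ takes between $s/2$ and $2s$ values, and at least $s/2$ of them are identified by the vector (\ref{block}). Hence
\[
H\ge\frac J4\log\frac s2\ge\frac{\sqrt M\log M}{10b}\ge8\log n.
\]
Also $\PP(N_J^0\ge M)\to0$ and $(6t_J+21)/k\to0$. Lemma \ref{construction} with $\theta=8$ shows that c) and d) fail.
\end{proof}

Theorem \ref{rates} requires three lemmas on random walks. From now on $\lambda=\log l$, and $c,C$ are positive constants that may change from line to line. Let $S_t$ be a walk with iid steps $\pm1$ of mean $\delta$, and let $Q_\delta$ be the law of its pattern $(\II_{\{S_{2m-1}>0\}})_{m\le M}$. We use the following facts from \cite[Chapters III and XIII]{F}. The fair walk is at zero at time $2r$ with probability $u_r$, and it has not returned to zero by time $2r$ with the same probability. A walk with step mean $\delta$ never returns to zero with probability $|\delta|$. The likelihood ratio of its first $t$ steps with respect to the fair walk is
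\begin{equation}\label{lr}
(1-\delta^2)^{t/2}\Big(\frac{1+\delta}{1-\delta}\Big)^{S_t/2}.
\end{equation}
If the steps are independent with means at least $\delta>0$, then $\exp(-\delta S_t+t\delta^2/2)$ is a supermartingale by Hoeffding's lemma. Hence
\begin{equation}\label{maximal}
\PP(S_t\le0\text{ for some }t\ge t_0)\le e^{-t_0\delta^2/2}.
\end{equation}
Finally, $(\mathcal H_2)$ gives a constant $c_1\in(0,1)$ such that, with $\Delta=\Delta(X)$,
\begin{align}
\PP(c_1t<\pm\Delta\le t)&\ge ct^\beta\qquad(0<t\le1),\label{marginlow}\\
\EE\big[|\Delta|\big(e^{-|\Delta|/t}+e^{-\Delta^2/t^2}\big)\big]&\le Ct^{1+\beta}\qquad(t>0).\label{marginup}
\end{align}
The second bound follows by summing over the events $(j-1)t<|\Delta|\le jt$.

\begin{lem}\label{packing}
There is an absolute constant $C_1$ with the following property. Let $l\ge3$ and $T\ge C_1\lambda(\lambda+\rho)$, and fix at most $l$ vectors in $\{0,1\}^T$. With probability at least $1/2$, the pattern of length $T$ of the fair walk is at distance greater than $\rho$ from all of them.
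\end{lem}

\begin{proof}[Proof of Lemma \ref{packing}]
The excursions of the walk cut the pattern into constant pieces. Their lengths $\ell_i$ are iid with $\PP(\ell_i>r)=u_r$, and their values are fair coins independent of the lengths. Let $J=\lceil8\log(8l)\rceil$ and $s=\lfloor8\rho/J\rfloor+1$. By Markov's inequality, with probability at least $7/8$ the first $N=\lceil CJ\sqrt s\rceil$ pieces include $J$ of length at least $s$. Since $J^2s\le C\lambda(\lambda+\rho)$, a large $C_1$ gives
\[
\PP(\ell_1+\dots+\ell_N>T)\le N\,\EE\min\{\ell_1,T\}/T\le CN/\sqrt T\le1/8.
\]
Condition on lengths for which these $J$ long pieces are completed by $T$, and fix one of the vectors. Independently, each long piece has at least $s/2$ disagreements with it with probability at least $1/2$. By Hoeffding's inequality the distance is at least $sJ/8>\rho$, except with probability $e^{-J/8}\le1/(8l)$. A union bound completes the proof.
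\end{proof}

\begin{lem}\label{covering}
For every integer $s\ge1$ and real $b\ge1$ there is a set $\mathcal C\subset\{0,1\}^M$ with $|\mathcal C|\le e^{3b}$ such that, for all $\delta\ne0$,
\[
Q_\delta\big\{\nu:d_H(\nu,\mathcal C)>2(s-1)b\big\}\le3\exp\big(-cb\min\{1,|\delta|\sqrt s\}\big).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{covering}]
Let $z_0=0$, and let $z_{i+1}$ be the first integer $z\ge z_i+s$ with $S_{2z}=0$, or $\infty$ if there is none. Let $N$ be the last $i$ with $z_i<\infty$, and put $y_i=\lfloor z_i/s\rfloor$. For $0\le i\le N$, the pattern has a constant value $e_i$ on $z_i+s\le m\le z_{i+1}$. We approximate it by the vector equal to $e_i$ on $sy_i<m\le sy_{i+1}$. This makes at most $2(s-1)(N+1)$ errors. Put
\[
W=1+\sum_{i=1}^N\big(1+\log(y_i-y_{i-1})\big)\ge N+1,
\]
and let $\mathcal C$ consist of the approximations with $W\le b$. The sum of $e^{-3W}$ over all possible $N$, $(y_i)$ and $(e_i)$ is at most $\sum_{N\ge0}(2e^{-3})^{N+1}(\sum_{y\ge1}y^{-3})^N\le1$. So $|\mathcal C|\le e^{3b}$, and it remains to bound $\PP(W>b)$.

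Up to the first infinite one, the variables $\zeta_i=(z_i-z_{i-1})/s$ are iid copies of a variable $\zeta\ge1$, and $y_i-y_{i-1}\le2\zeta_i$. Decomposing according to the last zero of the walk,
\[
p:=\PP(\zeta=\infty)=|\delta|\sum_{0\le z<s}u_z(1-\delta^2)^z\ge c\min\{1,|\delta|\sqrt s\}.
\]
By (\ref{lr}), a path ending at zero is most likely under the fair walk. For $t\ge2$ this gives
\[
\PP(t<\zeta<\infty)\le\sum_{0\le z<s}u_zu_{\lfloor ts\rfloor-z}\le Ct^{-1/2}.
\]
Let $\xi=1+\log(2\zeta)$. It follows that $\EE[e^{\theta\xi}-1;\zeta<\infty]\le C_2\theta$ for $0\le\theta\le1/4$, with an absolute constant $C_2\ge2$. For $\theta=p/(2C_2)$ we get $\EE[e^{\theta\xi};\zeta<\infty]\le1-p/2$. Therefore $\EE e^{\theta W}\le e^\theta\sum_{N\ge0}p(1-p/2)^N\le3$, and Markov's inequality concludes the proof.
\end{proof}

Let $\mathcal B_\nu$ be the Hamming ball of radius $\rho$ around $\nu$. With $\Delta_\pm$ the positive and negative parts of $\Delta$, define the measures $\pi_\pm(\cdot)=\EE[\Delta_\pm(X)Q_{\Delta(X)}(\cdot)]$. For $y\in\{0,1\}$, let $G_y(t)$ be the set of patterns with $\nu_m=y$ for all $m>t$.

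\begin{lem}\label{sign}
Assume $(\mathcal H_2)$. There are $\varepsilon_0\in(0,1/4]$ and $M_0\ge4$ such that $\pi_-(\mathcal B_\nu)\le\frac12\pi_+(\mathcal B_\nu)$ whenever $M\ge M_0$, $\alpha<1/2$ and $\nu\in G_1(\varepsilon_0M)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{sign}]
Put $T=\lfloor\varepsilon_0M\rfloor$. For an integer $T<t\le M-\rho$, let $\tau$ be the first $m\ge t$ with $S_{2m-1}>0$. If the pattern lies in $\mathcal B_\nu$, then $\tau\le t+\rho$. Given the walk up to time $2\tau-1$, membership in $\mathcal B_\nu$ is an increasing event in the later steps. Its conditional probability therefore increases with $\delta$. We apply (\ref{lr}) at time $2\tau-1$, when the walk is positive. The choices $t=T+1$ and $t=M-\rho$ give, for $0<\delta\le1$,
\[
Q_\delta(\mathcal B_\nu)\ge(1-\delta^2)^{T+1+\rho}Q_0(\mathcal B_\nu),\qquad
Q_{-\delta}(\mathcal B_\nu)\le e^{-M\delta^2/4}Q_0(\mathcal B_\nu).
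\]
By (\ref{marginup}), $\pi_-(\mathcal B_\nu)\le CM^{-(1+\beta)/2}Q_0(\mathcal B_\nu)$.

If $\rho<T$, then (\ref{marginlow}) with $t=1/(2\sqrt T)$ gives $\pi_+(\mathcal B_\nu)\ge c(\varepsilon_0M)^{-(1+\beta)/2}Q_0(\mathcal B_\nu)$. This suffices when $\varepsilon_0$ is small. If $\rho\ge T$, then $\mathcal B_\nu$ contains $(1,\dots,1)$, whose $Q_\delta$-probability is at least $\delta$. So $\pi_+(\mathcal B_\nu)\ge\EE\Delta_+^2>0$, which suffices when $M_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
For $K\le k$ put $h=(K/k)^{1/d}$, and let $R(x)$ be the distance from a point $x$ of the support to its $K$-th neighbor. By $(\mathcal H_1)$ and the Chernoff bound,
\begin{equation}\label{radius}
\PP(R(x)>t)\le e^{-ckt^d}\qquad(t\ge Ch).
\end{equation}
Write $x\sim z$ if $x$ and $z$ share one of their $K$ nearest neighbors. This implies $\dist(x,z)\le R(x)+R(z)$, so $\PP(x\sim z)\le C\exp(-c\dist(x,z)^d/h^d)$. Using the upper bound on the mass of balls, for each fixed $q\ge0$ we obtain
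\begin{equation}\label{moments}
\EE R(x)^q\le Ch^q,\qquad\int\dist(x,z)^q\,\PP(x\sim z)\,\mu(dz)\le Ch^qK/k.
\end{equation}

\emph{The lower bound in a) and b).} Let
\[
T=\min\{M,\lceil C_1\lambda(\lambda+\rho)\rceil\}\asymp M_*,\qquad K=2T-1,\qquad\delta=\varepsilon/\sqrt T,
\]
with $\varepsilon$ a small constant. Fix $x,x'$ in the support with $\Delta(x)$ and $-\Delta(x')$ in $(c_1\delta,\delta]$. Let $\mathcal N$ be the set of indices of the $K$ nearest neighbors of $x$ or of $x'$. Let $\mathcal V$ be the set of $j>k$ with $X_j\sim x$ or $X_j\sim x'$. Both sets depend only on $X_1,\dots,X_n$. By (\ref{moments}), the H\"older condition and $l\le k$,
\[
\EE\sum_{i\in\mathcal N\cup\mathcal V}\Delta(X_i)^2\le CK(\delta^2+h^{2a})\le\frac1{128},
\]
provided that $\varepsilon$ and $M_*k^{-2a/(2a+d)}$ are small enough. Replace the labels with indices in $\mathcal N\cup\mathcal V$ by independent fair coins. The Kullback--Leibler divergence of the $i$-th label from a fair coin is at most $\Delta(X_i)^2$. By Pinsker's inequality, the law of the sample changes by at most $1/16$ in total variation.

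We work under the new law, and condition on all the $X_i$ and on the labels that were not replaced. Let
\[
F(\nu)=\sum_{j>k,\ j\notin\mathcal V}\sigma_j\II_{\{\gk(X_j)\in\mathcal B_\nu\}}.
\]
Given also the training labels, $V(x)-F(\gk(x))$ is symmetric, and so is $V(x')-F(\gk(x'))$. Hence
\[
\PP(V(x)\le0)+\PP(V(x')>0)\ge\tfrac12\PP\big(F(\gk(x))\le0\big)+\tfrac12\PP\big(F(\gk(x'))>0\big).
\]
If $T=M$, the function $F$ is fixed by the conditioning and both patterns have law $Q_0$. The right side is then $1/2$. If $T<M$, the first $T$ coordinates of $\gk(X_j)$ are fixed for $j\notin\mathcal V$, while those of $\gk(x)$ come from a fair walk. By Lemma \ref{packing}, $F(\gk(x))=0$ with probability at least $1/2$, and the right side is at least $1/4$.

Under the true law, the probabilities of disagreeing with $g^*$ at $x$ and at $x'$ thus add up to at least $1/8$. Averaging over $x$ and $x'$ and using (\ref{marginlow}) gives $\mathcal R\ge c\delta^{1+\beta}$. The condition on $M_*$ holds for large $l_0$ if $\alpha=0$, or if $M\le l^\kappa$ with $\kappa<2a/(2a+d)$. For $T=M$, each expert is wrong at $x$ with probability $1/2$ under the new law. Making this choice of $T$ gives the lower bound in Remark \ref{experts} a).

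\emph{The upper bound in a).} We may assume $M\ge M_0$. Let $K=2M-1$ and $\gamma=\frac16\min\{1,a/d\}$, and take $\kappa\le\gamma$. Consider $X$ and two points of $\mathcal E_l$, with their labels and patterns. Their three sets of neighbors are disjoint except with probability $CK/k$. When they are disjoint, we couple the label of each neighbor with a coin whose parameter is the value of $\eta$ at the corresponding point. By (\ref{moments}), the joint law is within
\[
C(Kh^a+K/k)\le Cl^{-3\gamma}
\]
in total variation of the following law: given the three labeled points, their patterns are independent, and that of a point $z$ has law $Q_{\Delta(z)}$.

Put $v(\nu)=\pi_+(\mathcal B_\nu)-\pi_-(\mathcal B_\nu)$. Under the latter law, given the pattern $\nu$ of $X$, two distinct terms of $V(X)$ are independent with mean $v(\nu)$. Expanding the square therefore gives
\[
\EE\big(V(X)/l-v(\gk(X))\big)^2\le4/l+Cl^{-3\gamma}\le Cl^{-3\gamma}.
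\]
By Chebyshev's inequality and the same coupling,
\begin{equation}\label{ideal}
\EE\big[\Delta_+(X)\II_{\{V(X)\le0\}}\big]\le\pi_+\{v<l^{-\gamma}\}+Cl^{-\gamma}.
\end{equation}

Apply Lemma \ref{covering} with $b=\gamma\lambda/6$ and $s=1+\lfloor\rho/(4b)\rfloor$. Then $|\mathcal C|\le l^{\gamma/2}$, $2(s-1)b\le\rho/2$ and $b^2s\ge c\lambda(\lambda+\rho)\ge cM_*$. We divide the patterns $\nu$ with $v(\nu)<l^{-\gamma}$ into three groups.
\begin{itemize}
\item Those outside $G_1(\varepsilon_0M)$ have $\pi_+$-measure at most $CM^{-(1+\beta)/2}$, by (\ref{maximal}) and (\ref{marginup}).
\item Those farther than $\rho/2$ from $\mathcal C$ have $\pi_+$-measure at most $CM_*^{-(1+\beta)/2}+3e^{-cb}$, by Lemma \ref{covering} and (\ref{marginup}).
\item The others satisfy $\pi_+(\mathcal B_\nu)<2l^{-\gamma}$, by Lemma \ref{sign}. We use the usual covering argument for kernel rules (see \cite[Chapter 10]{DGL}). A ball of radius $\rho/2$ that contains such a $\nu$ is included in $\mathcal B_\nu$. So this group has $\pi_+$-measure at most $2l^{-\gamma}|\mathcal C|\le2l^{-\gamma/2}$.
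\end{itemize}
Thus (\ref{ideal}) is at most $CM_*^{-(1+\beta)/2}+Cl^{-c}$, with $c$ independent of $\kappa$. Exchanging the two labels gives the same bound for $\EE[\Delta_-(X)\II_{\{V(X)\ge0\}}]$. For small $\kappa$ we have $l^{-c}\le M^{-(1+\beta)/2}\le M_*^{-(1+\beta)/2}$, which proves a).

\emph{Part c).} Keep $K=2M-1$. For $0<t<M$ let
\[
Z_t=\EE\big[|\Delta(X)|\,\II_{\{\gk(X)\notin G_{g^*(X)}(t)\}}\,\big|\,\mathcal D_k\big].
\]
Suppose that $|\Delta(x)|\ge Ch^a$. By (\ref{radius}), outside an event of probability $e^{-cM}$, the values of $\Delta$ at the $K$ neighbors of $x$ have the sign of $\Delta(x)$ and at least half its size. So (\ref{maximal}), (\ref{marginup}) and $(\mathcal H_2)$ give
\begin{equation}\label{Z}
\EE Z_t\le C\big\{t^{-(1+\beta)/2}+(M/k)^{a(1+\beta)/d}\big\}.
\end{equation}
With $t=M/2$ this bounds the excess risk of $g_{Mk}$ and completes Remark \ref{experts} a).

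Now take $t=\alpha M/2$. Two patterns in the same set $G_y(t)$ are within distance $\rho$, while a pattern in $G_0(t)$ and one in $G_1(t)$ are not. Let $m_0=\min\{\EE\Delta_+,\EE\Delta_-\}>0$. Given $\mathcal D_k$, each term of $V(x)$ has mean at least $m_0-Z_t$ if $\gk(x)\in G_1(t)$, and at most $Z_t-m_0$ if $\gk(x)\in G_0(t)$. By the inequalities of Hoeffding and Markov,
\[
\mathcal R\le\EE Z_t+\PP(Z_t>m_0/2)+e^{-cl}\le C\,\EE Z_t+e^{-cl},
\]
and (\ref{Z}) concludes the proof.
\end{proof}

\end{document}
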